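\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\id}{id}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hi}{\mathbb H}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}

\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Extended Lorentz cones and all their isotone projection sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we list all closed convex sets whose metric projection preserves the order defined by the extended Lorentz cone of
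$\R^p\times\R^q$. The description obtained by N\'emeth and Zhang covers the sets with interior points when $q>1$. We remove both
restrictions, and we allow any real Hilbert space in place of $\R^q$. Besides Cartesian products, the list contains sets of dimension
one, two and three, governed by an exceptional family of planes which we determine explicitly. The main step is a splitting theorem
valid for every proper cone given by finitely many inequalities $\lng a^i,x\rng\ge h_i\|u\|$ with $h_i\ge0$: an isotone projection set
is a Cartesian product, unless its image in the second factor lies on a line. We apply the classification to variational inequalities
on bounded sets.
\end{abstract}

\section{Introduction}

Given a closed convex set $K$ in a Hilbert space and a mapping $F$ from $K$ to this space, the variational inequality $VI(F,K)$ asks for a
point $z^*\in K$ with $\lng F(z^*),z-z^*\rng\ge0$ for all $z\in K$. When $K$ is a cone, this is a complementarity problem. The solutions are
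the fixed points of $P_K\circ(\id-F)$, where $P_K$ is the metric projection onto $K$ \cite{FP}, and so one may look for them by the iteration
\begin{equation}\label{picard}
z^{n+1}=P_K(z^n-F(z^n)).
\end{equation}
If $P_K$ and $\id-F$ preserve the order defined by a cone $L$, then the convergence of \eqref{picard} can be obtained from the monotonicity of
the sequence. This approach goes back to G. Isac and A. B. N\'emeth \cite{IN}. It leads to the following problem, which is the first
question in the concluding section of \cite{NZ16}: for a given $L$, find all $K$ for which $P_K$ preserves the order. These sets are called
$L$-isotone projection sets.

For the nonnegative orthant they are the closed convex sublattices, by results of G. Isac \cite{Isac} and of H. Nishimura and E. A. Ok
\cite{NO}. A. B. N\'emeth and S. Z. N\'emeth \cite{NN12,NN13} characterized them for a general cone by lattice-like operations, reduced the
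case of sets with interior points to that of hyperplanes, and settled this case for the Lorentz cone. In \cite{NN14} they studied the
subspaces with isotone projection for symmetric cones, the Lorentz cone included. S. Z. N\'emeth and G. Zhang \cite{NZ15} introduced the
extended Lorentz cone
\[
\{(x,u)\in\R^p\times\R^q:x_1\ge\|u\|,\dots,x_p\ge\|u\|\}.
\]
Their Theorem 2 shows that the cylinders $\R^p\times C$ are isotone projection sets for this cone, and for $q>1$ it describes the isotone
projection sets as intersections of halfspaces of the forms $\lng v,u\rng\le c$ and $x_i-x_j\le c$. The necessity of this description is derived from a
result about sets with interior points, and it fails without that assumption: a segment of the axis of a Lorentz cone is already a
counterexample. For $q=1$ no description is given. Later work dealt with variational inequalities on cylinders \cite{NZ16}, with such cones
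in Hilbert spaces \cite{KLW}, with their positive operators \cite{NXZ}, and with sets with interior points for a monotone variant of the
cone \cite{GNS}. To our knowledge, the full family of isotone projection sets has not been determined for any $p>1$.

We will determine it for all $p$ and $q$, including infinite $q$, with no assumption on the interior (Theorem \ref{tmain}). The answer is not
obtained by letting the known sets degenerate. For every $p>1$ there are planes with isotone projection which are oblique to both factors.
Up to the orthogonal transformations of the second factor, their number is finite when $p$ is even, and they include a continuous family when $p$ is odd.
These planes give rise to three-dimensional polyhedra, which can be bounded when $p>2$. From dimension four on, only Cartesian products
occur.

The paper is organized as follows. Section 2 fixes the notation and collects the general facts that we need. In Section 3 we prove the
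splitting theorem (Theorem \ref{tsplit}) for a class of cones which contains the extended Lorentz cones, their monotone variants, the duals
of both, and the circular cones. As a by-product, we correct and extend the description given in \cite{GNS}. In Section 4 we find the
exceptional planes and prove the classification. Section 5 is about variational inequalities on bounded sets, and Section 6 contains
examples.

\section{Preliminaries}

Denote by $e^1,\dots,e^p$ the standard basis of $\R^p$. For $I\subset\{1,\dots,p\}$ let $I^c$ be its complement and $e_I=\sum_{i\in I}e^i$.
Put $e=e^1+\dots+e^p$. Inequalities between vectors of $\R^p$, and the positive part $x^+$, are understood componentwise. A
\emph{sublattice} of $\R^p$ is a subset closed under componentwise maxima and minima. The dimension of a convex set is that of its affine
hull. A closed interval may be unbounded or a single point.

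Let $\E$ be a real Hilbert space and $K\subset\E$ be nonempty, closed and convex. The projection $P_K$ is nonexpansive, and
\begin{equation}\label{vi}
\lng z-P_Kz,y-P_Kz\rng\le0\qquad(z\in\E,\ y\in K).
\end{equation}
Let $L\subset\E$ be a closed convex cone and $L^*=\{z:\lng z,y\rng\ge0\text{ for all }y\in L\}$ its dual. By Moreau's theorem \cite{Moreau},
every $z\in\E$ satisfies $z=P_Lz-P_{L^*}(-z)$, and the two terms are orthogonal. We write $y\le_Lz$ if $z-y\in L$. A mapping is
\emph{$L$-isotone} if it preserves $\le_L$. The set $K$ is an \emph{$L$-isotone projection set}, briefly an \emph{$L$-isotone set}, if $P_K$
is $L$-isotone.

The three lemmas of this section are essentially due to A. B. N\'emeth and S. Z. N\'emeth \cite{NN12,NN13,NN14,N12}. We prove them in
the form in which they will be used.

\begin{lemma}\label{linv}
A nonempty closed convex set $K$ is $L$-isotone if and only if
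\begin{equation}\label{inv}
y+P_L(z-y)\in K\quad\text{and}\quad z-P_L(z-y)\in K\qquad\text{for all }y,z\in K.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be $L$-isotone and $y,z\in K$. The point $s=y+P_L(z-y)$ is the unique nearest point to $z$ in $y+L$. Isotonicity gives
$P_Ks\in y+L$, and nonexpansivity gives $\|P_Ks-z\|\le\|s-z\|$. Hence $s=P_Ks\in K$. The same argument applies to $z-P_L(z-y)$, which is
the nearest point to $y$ in $z-L$.

Conversely, assume \eqref{inv} and let $\eta\le_L\zeta$. Put $y=P_K\eta$, $z=P_K\zeta$, $a=P_L(z-y)$ and $b=P_{L^*}(y-z)$, so that $z-y=a-b$. The points
$z+b=y+a$ and $y-b=z-a$ are in $K$. By \eqref{vi}, $\lng\zeta-z,b\rng\le0$ and $\lng y-\eta,b\rng\le0$. Adding these inequalities, we get
$\lng\zeta-\eta,b\rng+\|b\|^2\le0$. The first term is nonnegative, so $b=0$ and $z-y\in L$.
\end{proof}

For $L=\R^p_+$ the two points in \eqref{inv} are the maximum and the minimum of $y$ and $z$. Thus, the $\R^p_+$-isotone sets are the nonempty closed
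convex sublattices. These are the nonempty solution sets of systems of inequalities $ax_i-bx_j\le c$ with $a,b\ge0$ \cite{QT}.

\begin{lemma}\label{lprop}
$\,$
\begin{enumerate}
\item The $L$-isotone sets and the $L^*$-isotone sets are the same.
\item Translates, nonzero real multiples, nonempty intersections and closures of increasing unions of $L$-isotone sets are $L$-isotone.
\item A closed subspace $V$ is $L$-isotone if and only if $P_VL\subset L$, and also if and only if $P_LV\subset V$. In this case
$V\cap L=P_VL$, and this cone spans $V$ whenever $L$ spans $\E$. Moreover, a subset of $V$ is then $L$-isotone if and only if it is
$(V\cap L)$-isotone in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Moreau's theorem, the two points in \eqref{inv} equal $z+P_{L^*}(y-z)$ and $y-P_{L^*}(y-z)$. This gives item 1. Item 2 follows from
\eqref{inv}, because $P_L$ is continuous and positively homogeneous; for $-K$ use the pair $-z,-y$ in place of $y,z$. The two criteria in
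item 3 come from the linearity of $P_V$ and from \eqref{inv}. They imply $P_VL\subset V\cap L\subset P_VL$. The last assertion follows from
$P_K=P_K\circ P_V$ for $K\subset V$.
\end{proof}

Let $V$ be a finite dimensional $L$-isotone subspace. A nonzero linear form on $V$ will be called \emph{admissible} if its kernel is $L$-isotone.

\begin{lemma}\label{lhalf}
Let $V$ be a finite dimensional $L$-isotone subspace. If the forms $\ell_\nu$ are admissible and $c_\nu\in\R$, then the set
\begin{equation}\label{half}
\{z\in V:\ell_\nu(z)\le c_\nu\text{ for all }\nu\}
\end{equation}
is $L$-isotone, provided that it is nonempty. Conversely, if $K$ is a finite dimensional $L$-isotone set and $0\in K$, then $V=\spn K$ is
$L$-isotone and $K$ has the form \eqref{half}. The family of forms may be empty.
\end{lemma}

\begin{proof}
For the first part it suffices, by Lemma \ref{lprop}, to consider one set $D=\{z\in V:\ell(z)\le c\}$, where $\ell=\lng a,\cdot\rng$ for a
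unit vector $a\in V$. We have $P_Dz=P_Vz$ if $\lng a,z\rng\le c$, and $P_Dz=P_{\ker\ell}z+ca$ if $\lng a,z\rng\ge c$. So $P_D$ is
$L$-isotone on each of these two halfspaces of $\E$. If $y\le_Lz$ lie in different halfspaces, we compare both of them with a point of the
segment $[y,z]$ which lies on the common boundary.

For the converse, take $z$ in the relative interior of $K$. Then $V$ is the increasing union of the sets $t(K-z)$, $t>0$, so it is
$L$-isotone. By \cite[Theorem 18.8]{Rock}, $K$ is the intersection of its tangent halfspaces in $V$. Such a halfspace is of the form
$\{\ell\le\ell(y)\}$, where $y\in K$ is a point at which $K$ has only one supporting hyperplane in $V$. The closure of the increasing union
$\bigcup_{t>0}t(K-y)$ is then $\{\ell\le0\}$. By Lemma \ref{lprop}, this halfspace, its negative, and their intersection $\ker\ell$ are $L$-isotone.
\end{proof}

\section{Isotonicity of the projection and Cartesian products}

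From now on $\Hi$ is a real Hilbert space of dimension $q\ge1$, finite or infinite, $\E=\R^p\times\Hi$, and $\pi(x,u)=u$. A \emph{product}
is a set $Q\times C$ with $Q\subset\R^p$ and $C\subset\Hi$.

Let $A$ be a real matrix with $p$ linearly independent columns, such that all components of $Ax$ are positive for some $x$. Let $h\ge0$ be a
nonzero vector with one component for each row of $A$. In this section
\begin{equation}\label{gen}
L=\{(x,u)\in\R^p\times\Hi:Ax\ge\|u\|h\}.
\end{equation}
This closed convex cone is proper, that is, pointed and with interior points. The identity matrix and $h=e$ give the \emph{extended Lorentz cone}
\begin{equation}\label{esoc}
\{(x,u):x\ge\|u\|e\},
\end{equation}
while $Ax=(x_1-x_2,\dots,x_{p-1}-x_p,x_p)$ and $h=e^p$ give the \emph{monotone extended second order cone} of \cite{FGN,GNS},
\begin{equation}\label{mesoc}
\{(x,u):x_1\ge x_2\ge\dots\ge x_p\ge\|u\|\}.
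\end{equation}
If $W\subset\Hi$ is a nonzero closed subspace, then $\R^p\times W$ is $L$-isotone, since $\|P_Wu\|\le\|u\|$. By item 3 of Lemma \ref{lprop}, we
may therefore replace $\Hi$ by $W$ when we study subsets of $\R^p\times W$.

For a nonempty closed convex set $Q\subset\R^p$ consider the condition
\begin{equation}\label{star}
A(y-x)\ge th\implies A(P_Qy-P_Qx)\ge th\qquad(x,y\in\R^p,\ t\ge0).
\end{equation}

\begin{lemma}\label{lprod}
Let $Q\subset\R^p$ and $C\subset\Hi$ be nonempty closed convex sets. If $Q$ satisfies \eqref{star}, then $Q\times C$ is $L$-isotone. The
converse holds if $C$ has more than one point.
\end{lemma}

\begin{proof}
The first part is the argument used for cylinders in \cite{NZ15}. If $(x,u)\le_L(y,v)$, then \eqref{star} gives
$A(P_Qy-P_Qx)\ge\|v-u\|h\ge\|P_Cv-P_Cu\|h$.

Conversely, let $A(y-x)\ge th$ with $t\ge0$. Since $C$ contains a segment, there are a positive integer $k$ and $u,v\in C$ with $\|v-u\|=t/k$. Put
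$x^j=x+(j/k)(y-x)$. Then $(x^j,u)\le_L(x^{j+1},v)$, whence $A(P_Qx^{j+1}-P_Qx^j)\ge(t/k)h$. Summing over $j=0,\dots,k-1$ gives \eqref{star}.
\end{proof}

The next proposition is the key step. Its proof compares the piecewise linear dependence of $P_L$ on $(x,\|u\|)$ with the curvature of the unit sphere.

\begin{proposition}\label{psplit}
Let $\Hi$ be finite dimensional, and let $V$ be an $L$-isotone subspace with $\dim\pi(V)\ge2$. Then $V$ is a product.
\end{proposition}

\begin{proof}
Consider the polyhedral cone $N=\{(x,t)\in\R^p\times\R:Ax\ge th,\ t\ge0\}$, and write $P_N(x,1)=(\varphi(x),\psi(x))$. For every unit
vector $w\in\Hi$ we have
\begin{equation}\label{radial}
P_L(x,w)=(\varphi(x),\psi(x)w)
\end{equation}
(compare \cite[Lemma 7]{FGN} for the cone \eqref{mesoc}). Indeed, the right hand side is in $L$. If $(y,v)\in L$, then $(y,\|v\|)\in N$, and so
\begin{align*}
\|(x,w)-(y,v)\|^2&\ge\|x-y\|^2+(1-\|v\|)^2\\
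&\ge\|x-\varphi(x)\|^2+(1-\psi(x))^2=\|(x,w)-(\varphi(x),\psi(x)w)\|^2.
\end{align*}

Put $W=\pi(V)$ and $X=\{x:(x,0)\in V\}$. There is a linear mapping $T:W\to X^\perp$ such that
\[
V=\{(x+Tu,u):x\in X,\ u\in W\}.
\]
We have to show that $T=0$. Suppose the contrary, and choose $a\in X^\perp$ such that the linear form $\lambda(u)=\lng a,Tu\rng$ on $W$ is
nonzero. Every $(y,u)\in V$ satisfies $\lng a,y\rng=\lambda(u)$. Let $M=X\times\{w\in W:\|w\|=1\}$. Since $\dim W\ge2$, this is a connected
real analytic manifold. From $P_LV\subset V$ and \eqref{radial} we obtain
\begin{equation}\label{key}
\lng a,\varphi(x+Tw)\rng=\psi(x+Tw)\lambda(w)\qquad\text{for all }(x,w)\in M.
\end{equation}

We claim that $\psi(x+Tw)$ is constant on $M$. If $P_N\zeta$ lies in the relative interior of the face $G$ of $N$, then
$P_N\zeta=P_{\spn G}\zeta$. Hence, as $G$ runs through the faces of $N$, the finitely many closed sets
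\[
M_G=\{(x,w)\in M:P_N(x+Tw,1)=P_{\spn G}(x+Tw,1)\}
\]
cover $M$. Those without interior points in $M$ have a nowhere dense union, so the remaining ones already cover $M$. Fix one of the latter.
On it we can write
\[
\lng a,\varphi(x+Tw)\rng=\delta(x)+\nu(w),\qquad\psi(x+Tw)=\gamma(x)+\mu(w),
\]
where $\delta,\gamma$ are affine on $X$ and $\nu,\mu$ are linear on $W$. By \eqref{key}, the identity
\[
\delta(x)+\nu(w)=(\gamma(x)+\mu(w))\lambda(w)
\]
holds on a nonempty open subset of $M$, and by analyticity on all of $M$. Its even and odd parts with respect to $w$ are
\[
\delta(x)=\mu(w)\lambda(w),\qquad\nu(w)=\gamma(x)\lambda(w).
\]
As $\dim W\ge2$, the form $\lambda$ vanishes at some unit vector. The first equation therefore gives $\delta=0$, then $\mu\lambda=0$ on $W$, and so
$\mu=0$. The second equation, at a point with $\lambda(w)\ne0$, shows that $\gamma$ is constant. Thus, $\psi(x+Tw)$ is constant on $M_G$.
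Being continuous and taking finitely many values on the connected set $M$, it is equal to a constant $c$ on $M$.

Since $L$ is proper and $\E$ is finite dimensional, both $L$ and $L^*$ span $\E$. By items 1 and 3 of Lemma \ref{lprop}, both $V\cap L$ and
$V\cap(-L^*)$ span $V$. So each of these two cones contains a vector $(x+Tw,w)$ with $(x,w)\in M$. The mapping $P_L$ fixes the first vector,
which by \eqref{radial} gives $c=1$. It sends the second one to the origin, which gives $c=0$. This contradiction shows that $T=0$.
\end{proof}

\begin{theorem}\label{tsplit}
Let $L$ be defined by \eqref{gen}, and let $K\subset\R^p\times\Hi$ be a closed convex set such that $\pi(K)$ is not contained in an affine line.
Then $K$ is an $L$-isotone projection set if and only if $K=Q\times C$, where $Q\subset\R^p$ and $C\subset\Hi$ are closed convex sets and $Q$
satisfies \eqref{star}.
\end{theorem}

\begin{proof}
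The factors of a nonempty closed convex product are closed and convex. So, by Lemma \ref{lprod}, we only have to show that an $L$-isotone $K$ is a
product. After a translation, $0\in K$.

First let $\Hi$ be finite dimensional. By Lemma \ref{lhalf} and Proposition \ref{psplit}, $V=\spn K$ is of the form $X\times W$ with
$\dim W\ge2$. Let $V'$ be the kernel of an admissible form on $V$. If $\pi(V')=W$, then $V'=X'\times W$ by Proposition \ref{psplit}, and the
form depends only on $x$. Otherwise $V'\subset X\times\pi(V')\ne V$. Then $V'=X\times\pi(V')$, because $V'$ has codimension one in $V$, and the form
depends only on $u$. Hence, the representation \eqref{half} shows that $K$ is a product.

Now let $\Hi$ be arbitrary and $(x,u),(y,v)\in K$. Choose a finite dimensional subspace $W\subset\Hi$ which contains $u$, $v$ and two linearly
independent vectors of $\pi(K)$. The set $K\cap(\R^p\times W)$ is $L$-isotone by Lemma \ref{lprop}, so it is a product by the first part.
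Therefore $(x,v)\in K$, as required.
\end{proof}

We next make \eqref{star} explicit for the two cones above. A \emph{difference polyhedron} is a nonempty set of the form
\begin{equation}\label{diff}
\{x\in\R^p:x_i-x_j\le c_{ij}\text{ for all }i\ne j\},\qquad c_{ij}\in\R\cup\{+\infty\}.
\end{equation}
A \emph{partition subspace} consists of all vectors which are constant on each block of a given partition of $\{1,\dots,p\}$. That the difference
polyhedra are the polyhedral sublattices invariant under translations along $e$ is familiar from discrete convex analysis \cite{Murota}.
The proof below handles both cones at once.

\begin{lemma}\label{ldiff}
For the cone \eqref{esoc}, the sets satisfying \eqref{star} are the difference polyhedra, and the subspaces among them are the partition
subspaces. For the cone \eqref{mesoc}, they are the nonempty sets \eqref{diff} with $c_{ij}=+\infty$ whenever $|i-j|>1$.
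\end{lemma}

\begin{proof}
In both cases $h=Ae$, and the cone $U=\{x:Ax\ge0\}$ is contained in $\R^p_+$. Condition \eqref{star} says that $y-x-te\in U$ implies
$P_Qy-P_Qx-te\in U$, for $t\ge0$. We claim that it is equivalent to
\begin{equation}\label{star2}
Q\text{ is $U$-isotone and }Q+\R e=Q.
\end{equation}
If \eqref{star2} holds, then $P_Q(x+te)=P_Qx+te$, and \eqref{star} follows. If \eqref{star} holds, then $t=0$ gives the $U$-isotonicity.
Moreover, for $t\ge0$ the vector $d=P_Q(x+te)-P_Qx$ satisfies $d\ge te$ and $\|d\|\le\|te\|$, so $d=te$. Thus, $P_Q$ commutes with the
translations along $e$, and its range $Q$ is invariant under them.

The projection onto the hyperplane $x_i=x_j$ replaces these two components by their mean. It maps $U$ into itself for all $i\ne j$ in the case
\eqref{esoc}, and for $|i-j|=1$ in the case \eqref{mesoc}. By Lemma \ref{lhalf}, the sets in the statement satisfy \eqref{star2}.

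For the converse, first let $X$ be a $U$-isotone subspace which contains $e$. Let $x\in X\cap U$ and $t\in\R$. The vector $(x-te)^+$ is in $U$, and it
is the nearest point to $x-te$ in $\R^p_+$. Hence $(x-te)^+=P_U(x-te)\in X$. For small $\varepsilon>0$ it follows that
\[
e_{\{i:x_i>t\}}=\varepsilon^{-1}\left[(x-te)^+-(x-(t+\varepsilon)e)^+\right]\in X\cap U.
\]
The vector $x$ is a linear combination of these vectors, and $X\cap U$ spans $X$. So $X$ is spanned by the vectors $e_I$ with $I$ in the family
$\mathcal F=\{I:e_I\in X\cap U\}$. Taking $x=e_I+e_J$ and $t=1$, we see that $\mathcal F$ is closed under intersections. Thus, $X$ is an algebra
with unit $e$ under componentwise multiplication, that is, a partition subspace. In the case \eqref{mesoc} the members of $\mathcal F$ are initial
segments of $\{1,\dots,p\}$, so each block consists of consecutive integers.

Finally, let $Q$ satisfy \eqref{star2}. After a translation, $\R e\subset Q$. Write $Q$ in the form \eqref{half} inside $X=\spn Q$. Each form
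$\ell_\nu$ is bounded above on $\R e$, so its kernel contains $e$. Hence, $X$ and $\ker\ell_\nu$ are both subspaces of the kind just
described. The second one arises from the first by merging two blocks, which are adjacent in the case \eqref{mesoc}. Therefore $\ell_\nu$ is a
positive multiple of some $x_i-x_j$, and $X$ is defined by equations $x_i=x_j$. In the case \eqref{mesoc} we can take $|i-j|=1$ throughout.
\end{proof}

Theorem \ref{tsplit} and Lemma \ref{ldiff} give at once the following result.

\begin{corollary}\label{cmesoc}
Let $K$ be a closed convex set such that $\pi(K)$ is not contained in an affine line. Then $K$ is an isotone projection set for the cone
\eqref{mesoc} if and only if
\[
K=\{x\in\R^p:x_i-x_{i+1}\in\Delta_i,\ i=1,\dots,p-1\}\times C
\]
for some closed intervals $\Delta_i$ and some closed convex set $C\subset\Hi$.
\end{corollary}

\begin{remark}
It is stated in \cite{GNS} (Theorem 10 of the arXiv version) that for $q>1$ the only isotone projection sets with interior points for the
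cone \eqref{mesoc} are the cylinders $\R^p\times C$. For $p>1$ the halfspace $x_1\ge x_2$ is a counterexample. In the proof given there,
the vectors $e^1+\dots+e^r$ and $e^s-e^{s+1}$ are used as an orthogonal pair also for $r=s$.
\end{remark}

\section{The isotone projection sets of extended Lorentz cones}

In the rest of the paper $L$ is the extended Lorentz cone \eqref{esoc}. As in \cite[Proposition 1]{NZ15}, whose proof does not depend on the
dimension of $\Hi$,
\[
L^*=\{(x,u):x\ge0,\ \lng x,e\rng\ge\|u\|\}\supset L.
\]
By Theorem \ref{tsplit}, the sets which remain to be examined lie, after a translation, in $\R^p\times\R w$ for a unit vector $w$. The oblique
planes that appear there depend on the system
\begin{equation}\label{sys}
n\sigma+(k-1)\alpha=2,\qquad m\sigma+(k-1)\beta=2,\qquad\text{where }\sigma=\alpha+\beta+\alpha\beta.
\end{equation}
Here $m\ge n\ge0$ are integers with $m\ge1$ and $k=p-m-n\ge0$. We call a solution $(\alpha,\beta)$ \emph{feasible} if $\alpha>0$ and $\beta\ge0$, with
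$\beta>0$ when $n>0$.

\begin{lemma}\label{lsys}
The system \eqref{sys} has a feasible solution exactly in the following cases.
\begin{enumerate}[(a)]
\item $n=0$ and $m<p/2$. The feasible solution is unique, and $\alpha=2/(p-m-1)$.
\item $m=n=p/2$. The only feasible solution is $\alpha=\beta=1/m$.
\item $m=n=(p-1)/2$. The feasible solutions are all $\alpha,\beta>0$ with $(1+\alpha)(1+\beta)=1+2/m$.
\item $1\le n\le m\le p/2-1$. The feasible solution is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n=0$, then the first equation forces $k\ge2$ and $\alpha=2/(k-1)$. The second one becomes $(m(1+\alpha)+k-1)\beta=2-m\alpha$. So $\beta\ge0$
if and only if $m\le k-1$, which is (a).

Let $n\ge1$. If $k=0$, then $\alpha=n\sigma-2$ and $\beta=m\sigma-2$. From $1+\sigma=(n\sigma-1)(m\sigma-1)$ and $\sigma>0$ we get
$\sigma=(m+n+1)/(mn)$. Hence $\alpha=(n+1-m)/m$ and $\beta=(m+1-n)/n$. Both are positive if and only if $m=n$, which is (b). If $k=1$, then the system
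reads $n\sigma=m\sigma=2$, which is (c).

If $k\ge2$, put $\alpha(s)=(2-ns)/(k-1)$ and $\beta(s)=(2-ms)/(k-1)$. The feasible solutions are the pairs $(\alpha(s),\beta(s))$, where
$s\in(0,2/m)$ is a root of the quadratic polynomial
\[
\chi(s)=\alpha(s)+\beta(s)+\alpha(s)\beta(s)-s.
\]
On $[0,2/m]$ the functions $\alpha(s)$ and $\beta(s)$ are nonnegative and decreasing, so $\chi$ is strictly decreasing. Also $\chi(0)>0$ and
$\chi(2/m)=\frac2m\left(\frac{m-n}{k-1}-1\right)$. Thus, there is at most one such root, and it exists if and only if $m-n<k-1$, that is, $2m\le p-2$. This is (d).
\end{proof}

Let $w\in\Hi$ be a unit vector, let $I,J\subset\{1,\dots,p\}$ be disjoint sets with $|I|=m$ and $|J|=n$, and let $(\alpha,\beta)$ be a feasible
solution of \eqref{sys}. We call
\begin{equation}\label{pair}
z=(e+\alpha e_I,w),\qquad z'=(e+\beta e_J,-w)
\end{equation}
an \emph{exceptional pair}, and its span an \emph{exceptional plane}. Since $1\le m\le p/2$, the vectors $e+\alpha e_I$ and $e+\beta e_J$ are not
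proportional. Hence, this plane does not contain $(0,w)$, and it is not a product.

\begin{proposition}\label{pplane}
Let $\Hi=\R$, and let $V$ be a subspace of dimension at least two which is not a product. Then $V$ is $L$-isotone if and only if it is spanned
by an exceptional pair $z,z'$. In this case $V\cap L=\cone\{z,z'\}$.
\end{proposition}

\begin{proof}
The reflection $(x,t)\mapsto(x,-t)$ preserves $L$ and interchanges the pairs with $w=1$ and $w=-1$. We begin with a computation which is valid for
the vectors \eqref{pair} with $w=1$, any disjoint $I,J$ and any real $\alpha,\beta$. With $R=(I\cup J)^c$, put
\begin{equation}\label{ff}
\begin{aligned}
f&=(1+\beta)z-z'=(\sigma e_I+\beta e_R,\,2+\beta),\\
f'&=(1+\alpha)z'-z=(\sigma e_J+\alpha e_R,\,-2-\alpha).
\end{aligned}
\end{equation}
Then $\lng f',z\rng=n\sigma+(k-1)\alpha-2$ and $\lng f,z'\rng=m\sigma+(k-1)\beta-2$. So \eqref{sys} is equivalent to
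\begin{equation}\label{orth}
\lng f',z\rng=\lng f,z'\rng=0.
\end{equation}

Suppose that $V$ is spanned by an exceptional pair, where we may assume $w=1$. The first $p$ components of $f$ are nonnegative, and by \eqref{sys}
their sum is $2+\beta$. Thus $f\in L^*$, and similarly $f'\in L^*$. It is clear from \eqref{ff} that $\lng f,z\rng>0$ and $\lng f',z'\rng>0$. We have
\begin{equation}\label{proj}
P_V\zeta=\frac{\lng f,\zeta\rng}{\lng f,z\rng}\,z+\frac{\lng f',\zeta\rng}{\lng f',z'\rng}\,z',
\end{equation}
because the right hand side vanishes on $V^\perp$ and, by \eqref{orth}, fixes $z$ and $z'$. Therefore
$V\cap L\subset P_VL\subset\cone\{z,z'\}\subset V\cap L$. This proves the sufficiency and the last assertion.

Conversely, suppose that $V$ is $L$-isotone. Since $V$ is not the whole space, $p\ge2$. The vectors
\[
g_i=P_V(e^i,0)\quad(i=1,\dots,p),\qquad g_\pm=P_V(e,\pm1)
\]
are in $V\cap L$. If every $g_i$ had last component zero, then the self-adjoint mapping $P_V$ would leave both $\R^p\times\{0\}$ and $\{0\}\times\R$
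invariant, and $V$ would be a product. So some $g_j$ has last component $\tau\ne0$, and its other components are at least $|\tau|$. Hence
\[
\lng g_i,g_j\rng=\lng(e^i,0),g_j\rng\ge|\tau|>0,\qquad\lng g_\pm,g_j\rng=\lng(e,\pm1),g_j\rng\ge(p-1)|\tau|>0.
\]
In particular, none of the vectors $g_i,g_\pm$ is zero.

Let $\zeta=(x,t)$ generate an extreme ray of $V\cap L$. We have
\begin{equation}\label{dec}
\zeta=P_V\zeta=\sum_{i=1}^p(x_i-|t|)g_i+t^+g_++(-t)^+g_-,
\end{equation}
with nonnegative coefficients. By extremality, each vector which has a positive coefficient in \eqref{dec} is a positive multiple of $\zeta$. If $t=0$, then
$x\ge0$ and $x\ne0$, so $x_j=\lng\zeta,g_j\rng\ge|\tau|\lng x,e\rng>0$. Then $g_j$ is a multiple of $\zeta$, which contradicts $\tau\ne0$. Thus, either
$t>0$ and the ray is generated by $g_+$, or $t<0$ and it is generated by $g_-$.

The pointed cone $V\cap L$ is generated by its extreme rays, and it spans $V$. It follows that $\dim V=2$ and $V\cap L=\cone\{z,z'\}$, where
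$z=(x,1)$, $z'=(y,-1)$ and $x,y\ge e$. Put
\[
I=\{i:x_i>1\},\qquad J=\{i:y_i>1\}.
\]
By \eqref{dec}, $g_i$ is a positive multiple of $z$ for $i\in I$, and of $z'$ for $i\in J$. So $I\cap J=\varnothing$. These sets are not both empty, since
$V\ne\R e\times\R$. After applying the reflection and interchanging $z$ and $z'$ if necessary, $m=|I|\ge n=|J|$ and $m\ge1$.

Let $\gamma=\lng z,z'\rng\ge p-1>0$, and define $\alpha$ and $\beta$ by
\begin{equation}\label{ab}
\|z\|^2=(1+\alpha)\gamma,\qquad\|z'\|^2=(1+\beta)\gamma.
\end{equation}
If $i\in I$ and $g_i=\lambda z$, then $x_i=\lng g_i,z\rng=\lambda\|z\|^2$ and $1=y_i=\lng g_i,z'\rng=\lambda\gamma$. Hence $x_i=1+\alpha$. In the same
way, $y_i=1+\beta$ for $i\in J$. Thus, $z$ and $z'$ are of the form \eqref{pair}, with $\alpha>0$, and with $\beta>0$ if $n>0$. Equations \eqref{ab} are
the same as \eqref{orth}, so \eqref{sys} holds.

It remains to check that $\beta\ge0$ when $n=0$. In this case the first equation of \eqref{sys} gives $k\ge2$, so there is an $i\in R$. We have
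$\lng f,z'\rng=0$ and $\lng f,z\rng=(\|z\|^2\|z'\|^2-\gamma^2)/\gamma\ge0$. Since $f\in V$ and $g_i\in\cone\{z,z'\}$, we conclude that
$\beta=\lng f,(e^i,0)\rng=\lng f,g_i\rng\ge0$.
\end{proof}

We can now prove the main result. The five types in it are allowed to overlap.

\begin{theorem}\label{tmain}
Let $p\ge1$, let $\Hi\ne\{0\}$ be a real Hilbert space, and let $L$ be the extended Lorentz cone \eqref{esoc}. A nonempty closed convex set
$K\subset\R^p\times\Hi$ is an $L$-isotone projection set (equivalently, an $L^*$-isotone projection set) if and only if it is a translate of a set of one of the following types.
\begin{enumerate}
\item $Q\times C$, where $Q$ is a difference polyhedron and $C\subset\Hi$ is a closed convex set.
\item $S\times\{0\}$, where $S$ is a closed convex sublattice of $\R^p$.
\item $\{td:t\in\Delta\}$, where $d\in L\setminus\{0\}$ and $\Delta$ is a closed interval.
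\item $\{sz+s'z':(s,s')\in S\}$, where $S$ is a closed convex sublattice of $\R^2$, and $z,z'$ is either an exceptional pair or the pair $(e,w),(e,-w)$
with $\|w\|=1$.
\item The polyhedron
\[
\{(re_I+se_{I^c},tw):r-s\in\Delta_1,\ \ t\in\Delta_2,\ \ \rho(r,s)+t\in\Delta_3,\ \ \rho(r,s)-t\in\Delta_4\},
\]
where $\|w\|=1$, the set $I\subset\{1,\dots,p\}$ has $m$ elements with $1\le m\le p/2$, the $\Delta_i$ are closed intervals, and
\[
\rho(r,s)=\begin{cases}(p-m-1)r-(p-m)s&\text{if }m<p/2,\\ m(r-s)&\text{if }m=p/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lprop}, neither translations nor the passage from $L$ to $L^*$ affect the property in question. The sets of type 1 are $L$-isotone by Lemmas
\ref{lprod} and \ref{ldiff}. For each of the other types we identify an $L$-isotone subspace, and we show that the sets of that type are $L$-isotone
and include all the $L$-isotone sets which contain $0$ and span this subspace.

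\medskip\noindent
\emph{Type 2.} The subspace $\R^p\times\{0\}$ is $L$-isotone and meets $L$ in $\R^p_+\times\{0\}$. By Lemmas \ref{linv} and \ref{lprop}, its $L$-isotone subsets
are exactly the sets of type 2.

\medskip\noindent
\emph{Type 3.} An $L$-isotone line through the origin is spanned by a vector of $L$, by item 3 of Lemma \ref{lprop}. Conversely, if $d\in L\subset L^*$ is nonzero,
then $\zeta\mapsto\lng d,\zeta\rng d/\|d\|^2$ maps $L$ into $L$. So the $L$-isotone lines through the origin are those spanned by a vector of $L$. Since $\{0\}$ is
$L$-isotone, Lemma \ref{lhalf} shows that all closed intervals in these lines are $L$-isotone.

\medskip\noindent
\emph{Type 4.} The plane $V=\spn\{z,z'\}$ is $L$-isotone, and $V\cap L=\cone\{z,z'\}$. This follows from Proposition \ref{pplane} for an exceptional pair,
and it is clear for $V=\R e\times\R w$. The preceding description of lines also holds, with the same proof, for the cone $\R^2_+$ in $\R^2$. Hence, the
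isomorphism $(s,s')\mapsto sz+s'z'$ maps the family of $\R^2_+$-isotone subspaces of $\R^2$ onto the family of $L$-isotone subspaces of $V$. By Lemma \ref{lhalf}, it does the
same for the isotone sets. So the $L$-isotone subsets of $V$ are exactly the images of the nonempty closed convex sublattices of $\R^2$.

\medskip\noindent
\emph{Type 5.} Let $X=\spn\{e_I,e_{I^c}\}$. The subspace $V=X\times\R w$ is of type 1, and we use $(r,s,t)$ as coordinates on it. By Proposition \ref{pplane}, an
$L$-isotone plane through the origin in $V$ is a product or an exceptional plane. By Lemmas \ref{lprod} and \ref{ldiff}, the products are $X\times\{0\}$ and $\R e\times\R w$, that
is, the kernels of $t$ and $r-s$.

Consider an exceptional pair in $V$, with index sets $I',J'$. Its unit vector is $\pm w$. Since $e_{I'},e_{J'}\in X$ and $1\le|I'|\le p/2$, the set $I'$ is
$I$ or $I^c$, and $J'$ is empty or the complement of $I'$. If $m<p/2$, then Lemma \ref{lsys} leaves only case (a) with $I'=I$. The pair then has the coordinates
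\[
\left(1+\frac2{p-m-1},1,\pm1\right),\qquad(1,1,\mp1).
\]
If $m=p/2$, then only case (b) is possible, and up to the order of the two vectors the coordinates are
\[
\left(1+\frac1m,1,\pm1\right),\qquad\left(1,1+\frac1m,\mp1\right).
\]
In both cases $\rho=1$ at the first vector and $\rho=-1$ at the second. So the exceptional planes in $V$ are exactly the kernels of $\rho-t$ and $\rho+t$. Thus, the
admissible forms on $V$ are the nonzero multiples of $r-s$, $t$ and $\rho\pm t$. By Lemma \ref{lhalf}, the sets of type 5 are $L$-isotone, and every $L$-isotone set
which contains $0$ and spans $V$ is of type 5.

\medskip\noindent
\emph{Completeness of the list.} Let $K$ be $L$-isotone with $0\in K$. If $\pi(K)$ is not contained in a line, then $K$ is of type 1 by Theorem \ref{tsplit} and Lemma
\ref{ldiff}. If $\pi(K)=\{0\}$, then $K$ is of type 2. In the remaining case $V=\spn K$ satisfies $\pi(V)=\R w$ for a unit vector $w$. We replace $\Hi$ by $\R w$,
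so that Proposition \ref{pplane} applies, and note that $V$ is $L$-isotone by Lemma \ref{lhalf}.

If $\dim V=1$, then $K$ is of type 3. If $\dim V\ge2$ and $V$ is not a product, then $V$ is an exceptional plane and $K$ is of type 4. Otherwise $V=X\times\R w$, where $X$
is a partition subspace by Lemmas \ref{lprod} and \ref{ldiff}. If the partition has one block, then $K$ is of type 4. If it has two blocks, then $K$ is of type 5, with $I$ a block of
least size. If it has at least three blocks, then the kernel of an admissible form on $V$ has dimension at least three, so it is a product by Proposition \ref{pplane}.
Each admissible form therefore depends only on $x$ or only on $u$. By Lemma \ref{lhalf}, $K$ is a product. Its second factor has more than one point, so $K$ is of type 1 by
Lemmas \ref{lprod} and \ref{ldiff}.
\end{proof}

\begin{corollary}\label{cmain}
$\,$
\begin{enumerate}
\item Every $L$-isotone projection set of dimension at least four is a product.
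\item If $(p,q)\notin\{(1,1),(2,1)\}$, then every $L$-isotone projection set with interior points is of type 1. If $(p,q)=(2,1)$, then a closed convex set with
interior points is an $L$-isotone projection set if and only if it is defined by confining each of $x_1-x_2$, $u$, $x_1-x_2+u$ and $x_1-x_2-u$ to a closed interval.
\item A bounded $L$-isotone projection set on which $u$ is not constant has dimension at most three. Dimension three occurs if and only if $p\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
The sets of types 3, 4 and 5 have dimension at most one, two and three, respectively. Type 5 requires $p\ge2$, and the sets of type 2 have no interior points. For
$(p,q)=(2,1)$ we have $\rho=x_1-x_2$, and type 5 includes type 1. This proves items 1 and 2. The sets of type 1 contain lines parallel to $(e,0)$, and so do the sets of
type 5 with $m=p/2$. If $p\ge3$ and $m=1$, then the forms $r-s$, $t$ and $\rho$ are linearly independent, so the choice $\Delta_i=[-1,1]$ gives a bounded set of dimension three.
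This proves item 3.
\end{proof}

For $1<q<\infty$, the first statement of item 2 is the description given in \cite[Theorem 2]{NZ15}.

\section{Variational inequalities on bounded sets}

The convergence theorems for cylinders in \cite{NZ15,NZ16} have two hypotheses besides the continuity of $F$ and the isotonicity of $\id-F$. The first step of
\eqref{picard} must be increasing, and there must be a point $z\in K$ above the starting point with $P_K(z-F(z))\le_Lz$. On the bounded sets of Theorem \ref{tmain} the same
monotone iteration works without either hypothesis.

\begin{proposition}\label{pvi}
Let $K$ be a bounded $L$-isotone projection set. Then $K$ has an $L$-least element $\underline z$ and an $L$-greatest element $\overline z$. Let $\Lambda=L$ or $\Lambda=L^*$,
and let $F:K\to\E$ be continuous with $\id-F$ $\Lambda$-isotone. Then the iteration \eqref{picard} started at $\underline z$ converges to the $\Lambda$-least solution of
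$VI(F,K)$, and started at $\overline z$ it converges to the $\Lambda$-greatest solution. If the solution is unique, then the iteration converges to it from every point of $K$.
\end{proposition}

\begin{proof}
By Theorem \ref{tmain}, $K$ is finite dimensional, hence compact. The linear form $\theta(x,u)=\lng x,e\rng$ satisfies
\begin{equation}\label{theta}
\|\zeta\|\le\sqrt2\,\theta(\zeta)\qquad\text{for all }\zeta\in L^*.
\end{equation}
Let $\underline z$ minimize $\theta$ on $K$, let $z\in K$, and put $b=P_{L^*}(\underline z-z)$. By Lemma \ref{linv}, $\underline z-b=z-P_L(z-\underline z)\in K$. So $\theta(b)\le0$,
and \eqref{theta} gives $b=0$, that is, $\underline z\le_Lz$. Applying this to $-K$, we obtain $\overline z$.

The mapping $P_K\circ(\id-F)$ is continuous and $\Lambda$-isotone, and $L\subset\Lambda\subset L^*$. By induction, its iterates $\underline z^n$ at $\underline z$ are
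$\Lambda$-increasing and lie below each of its fixed points. The sequence $\theta(\underline z^n)$ is increasing and bounded, so $\underline z^n$ is a Cauchy sequence by
\eqref{theta}. Its limit is the $\Lambda$-least fixed point. The iterates $\overline z^n$ at $\overline z$ are treated in the same way. For any $z^0\in K$ we have
$\underline z^n\le_\Lambda z^n\le_\Lambda\overline z^n$, whence $\|z^n-\underline z^n\|\le\sqrt2\,\theta(\overline z^n-\underline z^n)$. This gives the last assertion.
\end{proof}

\section{Examples}

Let $p=3$, let $w\in\Hi$ be a unit vector, and write $t=\lng u,w\rng$. Case (a) of Lemma \ref{lsys} gives the exceptional pair $z=((3,1,1),w)$, $z'=((1,1,1),-w)$. Formula
\eqref{proj} becomes
\[
P_V(x,u)=\frac{x_1+t}4\,z+\frac{x_2+x_3-2t}4\,z',
\]
and one sees directly that both coefficients are nonnegative on $L$. Case (c) gives the continuous family of pairs
\[
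((a,1,1),w),\qquad((1,3/a,1),-w),\qquad1<a<3.
\]
For $p=4$ and $m=n=1$, case (d) gives $\alpha=\beta=(\sqrt{17}-3)/2$.

Return to $p=3$, and put $d^1=(e,w)$, $d^2=(e,-w)$ and $d^3=((2,1,1),0)$. In type 5 take $I=\{1\}$, so that $\rho=r-2s$. At the point $\xi_1d^1+\xi_2d^2+\xi_3d^3$ we have
\[
r-s=\xi_3,\qquad t=\xi_1-\xi_2,\qquad\rho+t=-2\xi_2,\qquad\rho-t=-2\xi_1.
\]
Hence, the pointed cone $\cone\{d^1,d^2,d^3\}$ is an $L$-isotone projection set, and so is the hexagonal prism
\[
\{\xi_1d^1+\xi_2d^2+\xi_3d^3:\xi\in[0,1]^3,\ |\xi_1-\xi_2|\le1/2\}.
\]
Neither set is a product, and by item 2 of Corollary \ref{cmain} neither is an intersection of $L$-isotone halfspaces of $\E$. Proposition \ref{pvi} applies to the prism with
$\underline z=0$ and $\overline z=((4,3,3),0)$.

These examples show that the assumption on $\pi(K)$ in Theorem \ref{tsplit} cannot be dropped. It is also essential that \eqref{gen} consists of finitely many inequalities.
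The inequalities $x_1-x_2\cos\vartheta\ge\|u\|\sin\vartheta$, $0\le\vartheta\le\pi$, define the Lorentz cone with axis $(e^1,0)$ in $\R^2\times\Hi$. The set
$\{(x,u):x_2^2+\|u\|^2\le1\}$ is a cylinder along this axis, so its projection is isotone for that cone, but it is not a product of a subset of $\R^2$ and a subset of $\Hi$.

\section*{Conclusions}

We have found all isotone projection sets of the extended Lorentz cones and of their duals, which answers the first question of \cite{NZ16} for these cones. For the larger
class \eqref{gen}, Theorem \ref{tsplit} reduces the question to the polyhedral case $\Hi=\R$: an isotone projection set either is a product whose first factor satisfies
\eqref{star}, or has a translate in some $\R^p\times\R w$. We have solved this polyhedral problem completely only for the extended Lorentz cone and its dual. For the cone \eqref{mesoc},
the sets whose image under $\pi$ lies on a line remain to be classified.

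\begin{thebibliography}{99}

\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I}. Springer, New York, 2003.

\bibitem{IN} G. Isac and A. B. N\'emeth, ``Projection methods, isotone projection cones, and the complementarity problem,'' \emph{J. Math. Anal. Appl.}, vol. 153, pp. 258--275, 1990.

\bibitem{NZ16} S. Z. N\'emeth and G. Zhang, ``Extended Lorentz cones and variational inequalities on cylinders,'' \emph{J. Optim. Theory Appl.}, vol. 168, pp. 756--768, 2016, arXiv:1503.06119.

\bibitem{Isac} G. Isac, ``On the order monotonicity of the metric projection operator,'' in \emph{Approximation Theory, Wavelets and Applications}. Kluwer, Dordrecht, 1995.

\bibitem{NO} H. Nishimura and E. A. Ok, ``Solvability of variational inequalities on Hilbert lattices,'' \emph{Math. Oper. Res.}, vol. 37, pp. 608--625, 2012.

\bibitem{NN12} A. B. N\'emeth and S. Z. N\'emeth, ``Self-dual cones, generalized lattice operations and isotone projections,'' 2012, arXiv:1210.2324.

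\bibitem{NN13} A. B. N\'emeth and S. Z. N\'emeth, ``Lattice-like operations and isotone projection sets,'' \emph{Linear Algebra Appl.}, vol. 439, 2013, arXiv:1212.4415.

\bibitem{NN14} A. B. N\'emeth and S. Z. N\'emeth, ``Lattice-like subsets of Euclidean Jordan algebras,'' 2014, arXiv:1401.3581.

\bibitem{NZ15} S. Z. N\'emeth and G. Zhang, ``Extended Lorentz cones and mixed complementarity problems,'' \emph{J. Global Optim.}, vol. 62, pp. 443--457, 2015, arXiv:1405.7835.

\bibitem{KLW} D. Kong, L. Liu and Y. Wu, ``Isotonicity of the metric projection by Lorentz cone and variational inequalities,'' \emph{J. Optim. Theory Appl.}, vol. 173, 2017.

\bibitem{NXZ} S. Z. N\'emeth, J. Xie and G. Zhang, ``Positive operators on extended second order cones,'' \emph{Acta Math. Hungar.}, vol. 160, pp. 390--404, 2020.

\bibitem{GNS} Y. Gao, S. Z. N\'emeth and R. Sznajder, ``The monotone extended second-order cone and mixed complementarity problems,'' \emph{J. Optim. Theory Appl.}, vol. 193, pp. 381--407, 2022, arXiv:2103.04830.

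\bibitem{Moreau} J. J. Moreau, ``D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires,'' \emph{C. R. Acad. Sci. Paris}, vol. 255, pp. 238--240, 1962.

\bibitem{N12} S. Z. N\'emeth, ``A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces,'' 2012, arXiv:1212.5438.

\bibitem{QT} M. Queyranne and F. Tardella, ``Bimonotone linear inequalities and sublattices of $\R^n$,'' \emph{Linear Algebra Appl.}, vol. 413, pp. 100--120, 2006.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, Princeton, 1970.

\bibitem{FGN} O. P. Ferreira, Y. Gao and S. Z. N\'emeth, ``Reducing the projection onto the monotone extended second-order cone to the pool-adjacent-violators algorithm of isotonic regression,'' 2021, arXiv:2102.02040.

\bibitem{Murota} K. Murota, \emph{Discrete Convex Analysis}. SIAM, Philadelphia, 2003.

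\end{thebibliography}

\end{document}
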